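\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\V{\mathbb{V}}
\def\St{\mathbb{S}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\sU{\mathsf{U}}
\def\sW{\mathsf{W}}
\def\eps{\epsilon}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\bf Hamiltonian Maximization Learns Every ReLU Network of Fixed Size
from Nearly Linearly Many Gaussian Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

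\begin{document}
\maketitle

\begin{abstract}
A relaxed sequential quadratic Hamiltonian (rSQH) algorithm for training convolutional neural networks is analysed. The inputs are standard Gaussian, and bounded labels are generated by an arbitrary network of fixed size with ReLU activations, biases and max-pooling, whose first-layer filters have $d$ entries. The algorithm maximizes the augmented Hamiltonian of one sample at a time, relaxes the step and orthonormalizes the filters. The output layer is fitted afterwards.

It is proved that any prescribed expected test error is reached with $O(d\log^6 d)$ samples, from any orthonormal initialization, by a sigmoidal network whose widths do not depend on $d$. No non-degeneracy of the target is assumed, and the constants are not explicit. If the control-affine Hamiltonian is used instead, which gives the backpropagation step, then for every $\nu$ there is a ReLU network that the same scheme fails to learn from $d^{\nu}$ samples and a random start. The analysis rests on a new property of piecewise affine functions of a Gaussian vector: every relevant direction is visible in the conditional second moments given the function value.
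\end{abstract}

\section{Introduction}

Training a neural network is a discrete-time optimal control problem, in which the feature maps are the states and the weights are the controls. The Pontryagin maximum principle (PMP) suggests updating each layer by maximizing a Hamilton--Pontryagin (HP) function. This is the method of successive approximations of Krylov and Chernous'ko \cite{KC}. It was later stabilized by relaxation \cite{CL} and by a quadratic augmentation of the HP function \cite{SS}, from which the sequential quadratic Hamiltonian (SQH) method developed \cite{BB}. Li, Chen, Tai and E \cite{LCTE} introduced such schemes into deep learning and observed that they can leave flat regions in which gradient descent stalls; see also \cite{LH,HB22}. Recently, Hofmann and Borz\`i \cite{HB} proposed a mini-batch SQH method for convolutional neural networks (CNNs).

These works prove descent and convergence to stationarity, which gradient methods also provide. They leave open whether maximizing the HP function makes it possible to learn anything that a gradient step does not. The presentation in \cite{HB} leads to a precise form of this question, because it splits the same network into layers in two ways. If the activation is placed at the end of a layer, the HP function is nonlinear in the weights. If it is moved to the beginning of the next layer, the HP function is affine, and without regularization the SQH update is a backpropagation step. The network and the loss are identical in both cases.

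In this work, we show that the two splittings differ in sample complexity by an arbitrarily large power of the input dimension. We consider Gaussian inputs and labels generated by a ReLU network of fixed size with filters in $\R^d$. With the nonlinear HP function, a relaxed SQH scheme with orthonormal filters learns \emph{every} such network with bounded labels from $O(d\log^6d)$ samples (Theorem \ref{thm:main}). With the affine HP function, the same scheme fails with $d^{\nu-2}$ samples on a target having $O(\nu)$ neurons (Theorem \ref{thm:lower}).

The first result is also of interest outside optimal control. ReLU networks with $O(\nu)$ neurons are known to have complexity $d^{\Omega(\nu)}$ for correlational statistical queries \cite{DKKZ}, and there are related lower bounds for stochastic gradient descent \cite{BGJ,BS}. Purpose-built spectral algorithms avoid this barrier. Chen, Klivans and Meka \cite{CKM} learn networks without biases by filtered principal component analysis. Damian, Lee and Bruna \cite{DLB} recover the relevant subspace of any piecewise affine target from $O(d)$ samples. Both methods proceed in rounds, conditioning on the directions already found, and neither is a rule for training a network.

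For training rules, it is known that updates which are nonlinear in the label can pass the same barrier. Such updates arise from reusing samples \cite{Dandi,LOSW,Arnaboldi}, from changing the loss \cite{JMS}, or from alternating between layers \cite{TME}, and we owe this mechanism to those works. The available guarantees concern single-index targets \cite{LOSW,TME} or weak recovery of hidden directions \cite{Arnaboldi,MW}. The closest result is that of Zhang, Wang, Fu and Lee \cite{ZWFL}, who learn polynomial multi-index targets from $d^{1+o(1)}$ samples, assuming that a second-moment matrix determined by the loss has full rank. To our knowledge, no training rule has been shown to learn all ReLU networks of fixed size from nearly linearly many samples.

Two new ingredients remove the need for a non-degeneracy assumption. First, we prove that for piecewise affine targets the conditioning used in \cite{CKM,DLB} is never necessary to make a direction visible: the label alone reveals every relevant direction at second order (Theorem \ref{thm:visible}). Second, with sufficiently many orthonormal filters, every equilibrium of the mean dynamics that misses a significant part of the target is unstable. Therefore all filters can be trained simultaneously, and no further knowledge of the landscape is needed.

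In the next section, we formulate the learning problem, and in Section \ref{sec:prelim} we state our assumptions. In Section \ref{sec:pmp}, we derive the updates belonging to the two HP functions and define the algorithm. Section \ref{sec:visible} is devoted to piecewise affine functions. In Section \ref{sec:conv}, we prove the learning guarantee, and in Section \ref{sec:lower} the lower bound for the affine splitting. We close with a summary that lists the limitations of the analysis.

\section{The supervised learning problem for ReLU networks}

An input consists of $P$ non-overlapping patches with $d$ pixels each, which form the columns of a matrix $x\in\R^{d\times P}$. A convolution whose stride equals the patch size, and whose $m$ filters are the rows of $W$, is the map $x\mapsto Wx$. The case $P=1$ is a fully connected layer. We write $\St_m:=\{W\in\R^{m\times d}\mid WW^T=I\}$.

The samples are independent copies of a pair $(x,y)$, where $x$ has independent standard normal entries and
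\begin{equation}\label{eq:data}
 y=F(z)+\xi,\qquad z=Ux\in\R^{r\times P},\qquad U\in\St_r .
\end{equation}
The function $F$ and the filters $U$ are unknown. The noise $\xi$ is centred and independent of $x$; it has a fixed law and may vanish. The numbers $r$ and $P$ are fixed, and $d$ is large. We call $F$ \emph{piecewise affine} if it is continuous, and affine on each cell of a finite arrangement of hyperplanes. Every composition of affine maps, ReLU activations and max-pooling operations is of this type.

The trained CNN has a convolutional layer with $m$ channels, a fully connected layer of width $n$, and a weak skip connection:
\begin{equation}\label{eq:net}
 h=\sigma(Wx+b),\qquad
 \cN(x)=-2+\frac1d\langle A,h\rangle+\sum_{i=1}^n\theta_i\,\phi_i(h),\qquad
 \phi_i(h):=\sigma(\langle B_i,h\rangle+c_i).
\end{equation}
Here $\sigma$ acts entrywise, $b\in\R^m$ is added to each column, and $A,B_i\in\R^{m\times P}$. The parameters $W\in\St_m$ and $\theta\in\R^n$ are trained, and the others keep their initial values. The aim is to make the test error
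\[
 \cE(W,\theta):=\E_x\,|\cN(x)-F(Ux)|^2
\]
small.

\section{Preliminaries and assumptions}\label{sec:prelim}

We denote the Euclidean or Frobenius norm by $\|\cdot\|$, the corresponding inner product by $\langle\cdot,\cdot\rangle$, and the spectral norm by $\|\cdot\|_M$. Further, $\odot$ is the entrywise product, $\sym(X):=(X+X^T)/2$, and $\clip(t):=\max(-1,\min(1,t))$. Generic constants $C,c>0$, and those in $O(\cdot)$, never depend on $d$, $U$ or $W$. We make the following assumptions.

\begin{enumerate}
\item[\bf A1] $F$ belongs to a set $\cF$ of piecewise affine functions on $\R^{r\times P}$ that is compact with respect to locally uniform convergence. Almost surely, $|F(z)+\xi|\le1$ for all $F\in\cF$ and all $z$.
\item[\bf A2] $\sigma\in C^\infty(\R)$ and each of its derivatives are bounded, and $\sigma'>0$.
\item[\bf A3] Let $a_*:=1/(16\|\sigma''\|_\infty)$ and let $a_j$ be the rows of $A$. The pairs $(a_j,b_j)$ are the first $m$ terms of a fixed dense sequence in $(0,a_*]^P\times\R$. For each $m$, the pairs $(B_i,c_i)$ are the first $n$ terms of a fixed dense sequence in $\R^{m\times P}\times\R$.
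\end{enumerate}

Assumption A2 holds for $\tanh$ and for the logistic function. It implies $\sigma'(s)\to0$ as $|s|\to\infty$, because $\sigma'$ is integrable and Lipschitz. Assumption A3 holds almost surely for independent draws from distributions with full support.

To verify A1, fix any ReLU and max-pooling architecture with $r$ first-layer filters, together with a bound on the norms of all its weights and biases. The filter matrix factors as $K_0U$ with $U\in\St_r$ and a bounded $K_0\in\R^{r\times r}$, which we absorb into $F$. The resulting set $\cF$ is the continuous image of a compact parameter set that does not depend on $d$. A first layer with overlapping windows is covered by taking $P=1$ and letting $r$ be its number of units.

For noiseless labels, the bound in A1 can be arranged by preprocessing. Indeed, the networks just described satisfy $|F(z)|\le C(1+\|z\|)$. Hence $R\clip(F/R)\to F$ in Gaussian $L^2$ as $R\to\infty$, uniformly in $F$, and the functions $\clip(F/R)$ satisfy A1. Thus one may train on $\clip(y/R)$ and multiply the output by $R$.

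We use two known results.
\begin{enumerate}
\item[\bf R1] \cite[Theorem 1]{Hornik} If $\sigma$ is bounded and non-constant, the functions $h\mapsto\sigma(\langle B,h\rangle+c)$ span a dense subspace of $L^2(\mu)$ for every finite Borel measure $\mu$.
\item[\bf R2] \cite[Chapter 4]{Janson} Let $g$ and $z$ be jointly Gaussian standard normal vectors with $\E[gz^T]=V$. If $f(z)\in L^2$ is orthogonal to all polynomials in $z$ of degree less than $\nu$, then $\|\E[f(z)\mid g]\|_{L^2}\le\|V\|_M^{\nu}\|f(z)\|_{L^2}$.
\end{enumerate}

\section{Training based on the maximum principle}\label{sec:pmp}

Consider one sample, the loss $\frac12|y-\cN(x)|^2$ without regularization, and $\theta=0$. The adjoint variable belonging to $h$ is the negative gradient of the loss with respect to $h$, that is,
\[
 p=\frac qd,\qquad q:=(y-\cN(x))A=(y+2)A+O(1/d).
\]
From now on, $d\ge m+r+P$ is so large that $\frac12\le y-\cN(x)\le4$ when $\theta=0$. The augmented HP function of the first layer at the current filters $W$ is
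\begin{equation}\label{eq:HP}
 \cH_\eps(W'):=\langle p,\sigma(W'x+b)\rangle-\frac\eps2\|W'-W\|^2,
 \qquad \eps:=\max\Big\{1,\frac{\|x\|_M^2}{2d}\Big\}.
\end{equation}
The augmentation parameter does not depend on the label, and it equals $1$ except with probability exponentially small in $d$. We put $s:=Wx+b$ and $G:=x^Tx/(\eps d)$, so that $\|G\|_M\le2$.

\begin{lemma}\label{lem:max}
Let A1--A3 hold. The function $\cH_\eps$ is strongly concave. Its maximizer is $W+\psi x^T/(\eps d)$, where $\psi\in\R^{m\times P}$ is the unique solution of
\begin{equation}\label{eq:psi}
 \psi=q\odot\sigma'(s+\psi G).
\end{equation}
On the set $\max_{j,t}|q_{jt}|\le4a_*$, $\|G\|_M\le2$, this solution is a smooth function of $(q,s,G)$, and it is bounded together with each of its derivatives.
\end{lemma}

\begin{proof}
The second derivative of the first term of \eqref{eq:HP} in a direction $X$ is at most $4a_*\|\sigma''\|_\infty\|Xx\|^2/d\le\frac\eps2\|X\|^2$, which proves strong concavity. The first-order condition is $W'-W=(q\odot\sigma'(W'x+b))x^T/(\eps d)$, and this gives \eqref{eq:psi}. The right-hand side of \eqref{eq:psi} is bounded and is a contraction in $\psi$ with constant $\frac12$. The last claim follows from the implicit function theorem and repeated differentiation.
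\end{proof}

In the control-affine splitting of \cite[Section 6]{HB}, the first layer is $x\mapsto Wx+b$ and its adjoint variable is $p\odot\sigma'(s)$. The maximizer of the augmented HP function is again $W+\psi x^T/(\eps d)$, but with
\begin{equation}\label{eq:bp}
 \psi=q\odot\sigma'(s).
\end{equation}
This is the backpropagation step. It is also the first iterate of the fixed-point iteration for \eqref{eq:psi} started at zero. Since the size of \eqref{eq:psi} does not depend on $d$, the additional work for the nonlinear HP function is small. Layerwise implicit steps of this kind were also proposed in \cite{FI}, for reasons of stability.

For $G=I$, equation \eqref{eq:psi} decouples into scalar equations. For $|q|\le4a_*$ and $s\in\R$, we define $\varphi(q,s)$ and $\Psi(q,s)$ by
\[
 \varphi=q\,\sigma'(s+\varphi),\qquad \Psi(q,s):=\max_{t\in\R}\Big(q\,\sigma(s+t)-\frac{t^2}2\Big).
\]
Both functions are bounded together with each of their derivatives, $\partial_s\Psi=\varphi$, and $\varphi(q,s)\to0$ as $|s|\to\infty$. The function $w=s+\varphi$ satisfies $\partial_qw=\sigma'(w)\partial_sw$, and by induction $\partial_q^lw=\partial_s^{l-1}(\sigma'(w)^l\partial_sw)$. At $q=0$, this is Lagrange's formula
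\begin{equation}\label{eq:lagrange}
 \partial_q^l\varphi(0,s)=\partial_s^{l-1}\big(\sigma'(s)^l\big),\qquad l\ge1 .
\end{equation}
Thus the maximizer involves all powers of the label, although the HP function is affine in it.

The following scheme combines the maximization step with a relaxation, as in \cite{CL}, and with the projection onto $\St_m$.

\begin{algorithm}[rSQH]\label{alg}
Let $W^{(0)}\in\St_m$, $\theta^{(0)}=0$, $\alpha:=\log^{-3}d$ and $N:=\lceil d\log^6d\rceil$. Draw $k_*$ uniformly from $\{0,\dots,N-1\}$, independently of the data.
\begin{enumerate}
\item For $k=0,\dots,k_*-1$, draw a new sample, form \eqref{eq:HP} at $W^{(k)}$, and set
\[
 \widetilde W:=(1-\alpha)W^{(k)}+\alpha\argmax_{W'\in\R^{m\times d}}\cH_\eps(W'),\qquad
 W^{(k+1)}:=(\widetilde W\widetilde W^T)^{-1/2}\widetilde W .
\]
\item Fix $W:=W^{(k_*)}$. For $k=0,\dots,d-1$, draw a new sample, evaluate $\cN$ with $\theta^{(k)}$, and set
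\[
 \theta^{(k+1)}:=\theta^{(k)}+d^{-1/2}(y-\cN(x))\,\phi(h).
\]
\item Return $W$ and $\theta:=\frac1d\sum_{k<d}\theta^{(k)}$.
\end{enumerate}
\end{algorithm}

The second stage is the SQH step for the affine output layer with augmentation parameter $\sqrt d$. The first stage is well defined: almost surely, the rows of $W^{(k)}$ and the columns of $x$ are linearly independent, and then $\widetilde W$ has full rank. Notice that $\alpha$, $\eps$ and $N$ do not depend on the target.

\section{Conditional second moments of piecewise affine functions}\label{sec:visible}

In this section, we show that the powers of the label generated by \eqref{eq:lagrange} detect every direction on which the target depends. We begin with an algebraic lemma. Its proof compares coefficients after differentiation, as is customary for independence results on iterated integrals; see, e.g., \cite{DDMS}.

\begin{lemma}\label{lem:ode}
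Let $f_1,\dots,f_L$ be entire functions that satisfy, with real constants,
\begin{equation}\label{eq:ode}
 f_i'(\lambda)=(\gamma_i\lambda+\beta_i)f_i(\lambda)+\sum_{j:\,\gamma_j<\gamma_i}c_{ij}f_j(\lambda),
 \qquad i=1,\dots,L.
\end{equation}
If both $f$ and $\lambda\mapsto\lambda f(\lambda)$ belong to the real span of $f_1,\dots,f_L$, then $f=0$.
\end{lemma}

\begin{proof}
Order the functions so that $\gamma_1\le\dots\le\gamma_L$. Let $\mathcal I$ be the set of indices $i$ for which $f_i$ is not a linear combination of its predecessors over the field $\R(\lambda)$ of rational functions. The family $(f_j)_{j\in\mathcal I}$ is linearly independent over $\R(\lambda)$. We claim that every $f_i$ is a combination of the $f_j$ with $j\in\mathcal I$, $j\le i$, with \emph{constant} coefficients.

Suppose that this holds for all indices below $i$. Then we can rewrite the first $i$ equations in \eqref{eq:ode} so that their sums contain only indices from $\mathcal I$. This preserves the form of \eqref{eq:ode}, because functions are replaced by earlier ones. We set $c_{lj}:=0$ if $\gamma_j\ge\gamma_l$. For $i\in\mathcal I$, there is nothing to prove. Otherwise, $f_i=\sum_jR_jf_j$ with $R_j\in\R(\lambda)$, where all sums now run over the indices in $\mathcal I$ below $i$. Differentiating and comparing the coefficients of $f_j$, we obtain
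\begin{equation}\label{eq:coef}
 R_j'-\big((\gamma_i-\gamma_j)\lambda+\beta_i-\beta_j\big)R_j=c_{ij}-\sum_{l:\,\gamma_l>\gamma_j}R_l\,c_{lj}.
\end{equation}
We show that $R_j$ is constant, in the order of decreasing $\gamma_j$. If $\gamma_j=\gamma_i$, the right-hand side vanishes. Then the rational function $R_j$ is a multiple of $e^{(\beta_i-\beta_j)\lambda}$, and hence constant. If $\gamma_j<\gamma_i$, the right-hand side is already known to be constant. A complex pole of $R_j$ would give the left-hand side a pole of higher order, so $R_j$ is a polynomial. If $R_j\neq0$, the left-hand side has degree at least one, which is impossible. Thus $R_j=0$, and the claim is proved.

Consequently, $f=\sum_{j\in\mathcal I}s_jf_j$ and $\lambda f=\sum_{j\in\mathcal I}t_jf_j$ with real $s_j,t_j$. Independence over $\R(\lambda)$ gives $\lambda s_j\equiv t_j$, and therefore $s_j=0$ for all $j$.
\end{proof}

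\begin{theorem}\label{thm:visible}
Let $F:\R^D\to\R$ be piecewise affine, let $z$ be standard normal in $\R^D$, and let $v\in\R^D$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $F$ is constant along every line with direction $v$.
\item[(ii)] $\E[(v\cdot z)^2\mid F(z)]=\|v\|^2$ almost surely.
\item[(iii)] $\E[e^{\lambda F(z)}((v\cdot z)^2-\|v\|^2)]=0$ for all $\lambda\in\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
If (i) holds, then $v\cdot z$ is independent of $F(z)$, which gives (ii). Clearly, (ii) implies (iii). We now assume (iii).

Let $K$ run through the closed faces, of all dimensions, of a hyperplane arrangement for $F$. On $K$ we have $F(z)=\beta_K+u_K\cdot z$ with a unique vector $u_K$ parallel to $K$. We define the entire functions
\[
 I_K(\lambda):=\int_Ke^{\lambda F(z)-\|z\|^2/2},
\]
where the integral is taken with respect to the volume of dimension $\dim K$, and is a point evaluation if $K$ is a vertex. For a vector $w$ parallel to $K$, the divergence theorem in $K$ yields
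\begin{equation}\label{eq:div}
 \int_K(w\cdot z)\,e^{\lambda F(z)-\|z\|^2/2}
 =\lambda\,(w\cdot u_K)\,I_K-\sum_{K'}(w\cdot n_{K,K'})\,I_{K'} .
\end{equation}
Here $K'$ runs through the facets of $K$, and $n_{K,K'}$ is the outer unit normal within the affine hull of $K$. The Gaussian decay justifies this formula for unbounded $K$. Choosing $w=u_K$, we find
\[
 I_K'=(\|u_K\|^2\lambda+\beta_K)\,I_K-\sum_{K'}(u_K\cdot n_{K,K'})\,I_{K'} .
\]
The vector $u_{K'}$ is the orthogonal projection of $u_K$ onto the directions of $K'$. Hence
\[
 \|u_{K'}\|^2=\|u_K\|^2-(u_K\cdot n_{K,K'})^2,
\]
and the coefficient of $I_{K'}$ is non-zero only if $\|u_{K'}\|<\|u_K\|$. Therefore the functions $I_K$ satisfy a system of the form \eqref{eq:ode} with $\gamma_K=\|u_K\|^2$.

Since $F$ is Lipschitz, Gaussian integration by parts turns (iii) into
\[
 \lambda\,\E\big[(v\cdot z)\,\partial_vF(z)\,e^{\lambda F(z)}\big]=0 .
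\]
We divide by $\lambda$, split the expectation over the faces of dimension $D$, and apply \eqref{eq:div} with $w=v$. This gives
\[
 \lambda\sum_{\dim K=D}(v\cdot u_K)^2\,I_K=\sum_{\dim K=D}\ \sum_{K'}(v\cdot u_K)(v\cdot n_{K,K'})\,I_{K'} .
\]
By Lemma \ref{lem:ode}, the sum on the left vanishes identically. As $I_K(0)>0$, we obtain $v\cdot u_K=0$ on every cell, and (i) follows by continuity.
\end{proof}

In particular, the kernel of $\E[(\E[zz^T\mid F(z)]-I)^2]$ consists exactly of the irrelevant directions of $F$. The same holds with $\operatorname{Cov}(z\mid F(z))$ in place of $\E[zz^T\mid F(z)]$, because $\operatorname{Var}(v\cdot z\mid F(z))=\|v\|^2$ forces $\E[v\cdot z\mid F(z)]=0$ by the law of total variance. In statistical terms, sliced average variance estimation \cite{CW} is exhaustive for every ReLU network with Gaussian input.

We return to the model \eqref{eq:data}. Let $z_t$ be the columns of $z$, and let $\zeta$ be a standard normal variable independent of $(y,z)$. For $(a,\beta)\in[0,a_*]^P\times\R$, we define
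\[
 M_F(a,\beta):=\sum_{t=1}^P\E\big[\partial_s\varphi\big(a_t(y+2),\zeta+\beta\big)\,(z_tz_t^T-I)\big]\in\R^{r\times r}.
\]
By dominated convergence, this matrix is continuous in $(F,a,\beta)$. It will describe the curvature seen by a filter that is orthogonal to the rows of $U$.

\begin{lemma}\label{lem:curv}
Let A1 and A2 hold, and let $u\in\R^r$. Suppose that, for some $t$, $F$ is not constant along the direction $ue_t^T\in\R^{r\times P}$. Then $u^TM_F(a,\beta)u>0$ for some $(a,\beta)\in[0,a_*]^P\times\R$.
\end{lemma}

\begin{proof}
Put $H:=(u\cdot z_t)^2-\|u\|^2$. Since $\varphi(0,\cdot)=0$, we have for $\tau\in[0,a_*]$
\[
 \mu(\tau,\beta):=u^TM_F(\tau e_t,\beta)u=\E\big[\partial_s\varphi(\tau(y+2),\zeta+\beta)\,H\big].
\]
As $\varphi$ is bounded and vanishes for $|s|\to\infty$, the integral $\int_{-R}^R\mu(\tau,\beta)\,d\beta$ tends to zero as $R\to\infty$. Hence, if $\mu$ is nowhere positive, it vanishes identically. In that case, differentiating $l\geq1$ times at $\tau=0$ and using \eqref{eq:lagrange}, we obtain
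\[
 \E[(y+2)^lH]\ \partial_\beta^l\,\E[\sigma'(\zeta+\beta)^l]=0\qquad\text{for all }\beta .
\]
The function $\beta\mapsto\E[\sigma'(\zeta+\beta)^l]$ is positive and tends to zero at infinity, so it is not a polynomial. Thus $\E[(y+2)^lH]=0$ for all $l\ge1$, and also for $l=0$. Since $y$ is bounded and $\xi$ is independent of $z$,
\[
 0=\E[e^{\lambda(y+2)}H]=\E[e^{\lambda(\xi+2)}]\;\E[e^{\lambda F(z)}H]\qquad\text{for all }\lambda\in\R .
\]
This contradicts Theorem \ref{thm:visible}.
\end{proof}

\section{Convergence of the rSQH scheme}\label{sec:conv}

Throughout this section, A1--A3 hold. As is usual for stochastic iterations in high dimension \cite{BGJ,BGP}, we follow the overlap
\[
 V:=WU^T\in\V:=\{V\in\R^{m\times r}\mid\|V\|_M\le1\}.
\]
Its rows are denoted by $v_j^T$, and $V_k:=W^{(k)}U^T$. With $g:=Wx$, the law of $(y,z,g)$ depends on $(W,U)$ only through $V$: given $(y,z)$, the columns $g_t$ are independent and normal with mean $Vz_t$ and covariance $I-VV^T$. We write $\E_V$ for the expectation under this law, and we define
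\begin{gather*}
 \bar\psi_{jt}:=\varphi\big(a_{jt}(y+2),g_{jt}+b_j\big),\qquad
 \Xi:=\bar\psi z^T-\sym(\bar\psi g^T)V,\\
 D_0(V):=\E_V\Xi,\qquad D_1(V):=-\tfrac12\E_V[\bar\psi\bar\psi^T]V,\qquad
 \Sigma(V):=\E_V[\Xi\otimes\Xi].
\end{gather*}
Here $\Sigma(V)$ is a positive semi-definite operator on $\R^{m\times r}$. These quantities depend on $F$, but not on $d$. Further, let $\eta:=\alpha/d$ and $\Lambda:=1+\|g\|+\|z\|$. All moments of $\Lambda$ are bounded independently of $d$. Unless stated otherwise, constants may depend on $m$ and are uniform in $F\in\cF$.

\begin{lemma}\label{lem:step}
Let $\alpha\in(0,1]$, and let $V^+$ be the overlap after one step of the first stage from $W$. With either \eqref{eq:psi} or \eqref{eq:bp}, we have $\|V^+-V\|\le C\eta\Lambda$ and
\begin{equation}\label{eq:path}
 V^+-V=\frac\eta\eps\Big(\psi z^T-\sym(\psi g^T)V-\frac\alpha2\psi G\psi^TV\Big)+O(\eta^2\Lambda^2).
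\end{equation}
With \eqref{eq:psi}, we also have
\begin{equation}\label{eq:mean}
 \E[V^+-V]=\eta\big(D_0(V)+\alpha D_1(V)+O(1/d)\big),\qquad
 \E\Big\|\frac{V^+-V}\eta-\Xi\Big\|^2\le C\Big(\alpha^2+\frac1d\Big).
\end{equation}
\end{lemma}

\begin{proof}
Since $\widetilde W=W+\frac\eta\eps\psi x^T$, we have
\[
 V^+=\Big(I+\frac\eta\eps\big(2\sym(\psi g^T)+\alpha\psi G\psi^T\big)\Big)^{-1/2}\Big(V+\frac\eta\eps\psi z^T\Big),
\]
where $\psi$, $G$ and $1/\eps$ are bounded. If $\eta\Lambda$ is below a small constant, the first two claims follow by Taylor expansion. Otherwise, they hold because $V$ and $V^+$ lie in the bounded set $\V$.

Let $R:=x^Tx/d-I$, so that $\E\|R\|^l\le C_ld^{-l/2}$ for every $l$. If $\|R\|_M\le1$, then $\eps=1$ and $G=I+R$. Using Lemma \ref{lem:max}, we expand $\psi$ at $q=(y+2)A$ and $G=I$, and obtain
\begin{equation}\label{eq:expand}
 \frac{V^+-V}\eta=\Xi-\frac\alpha2\bar\psi\bar\psi^TV+\cL(R)+O\big(\Lambda^2(\|R\|^2+1/d)\big).
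\end{equation}
Here $\cL$ is a linear map of norm $O(\Lambda)$ that is determined by $(y,z,g)$. For $\|R\|_M>1$, formula \eqref{eq:expand} holds as well, because all other terms are $O(\Lambda\|R\|)$. This proves the second estimate in \eqref{eq:mean}.

Let $\Pi$ be the orthogonal projection onto a subspace of dimension $m+r$ that contains the rows of $W$ and $U$. Then $(y,z,g)$ is a function of $(\Pi x,\xi)$, and
\[
 \E[R\mid\Pi x,\xi]=\frac1d\big((\Pi x)^T\Pi x-(m+r)I\big).
\]
Hence $\E\cL(R)=O(1/d)$, which gives the first estimate in \eqref{eq:mean}.
\end{proof}

Next, we show that $D_0$ is a projected gradient of the expected maximal value of the decoupled HP function,
\[
 \Phi(V):=\sum_{j=1}^m\Phi_j(v_j),\qquad
 \Phi_j(v_j):=\sum_{t=1}^P\E_V\Psi\big(a_{jt}(y+2),g_{jt}+b_j\big).
\]
For $V\in\V$, the matrices $\sU:=(I,0)$ and $\sW:=(V,(I-VV^T)^{1/2})$ with $r+m$ columns have orthonormal rows, and $\sW\sU^T=V$. For $X\in\R^{m\times r}$, we put
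\[
 \hat X:=X\sU-\sym(XV^T)\sW,\qquad \cG X:=\hat X\sU^T=X-\sym(XV^T)V .
\]
The matrix $\hat X\sW^T$ is skew-symmetric. Therefore
\begin{equation}\label{eq:G}
 \langle X,\cG Y\rangle=\langle\hat X,\hat Y\rangle,\qquad\langle X,\cG X\rangle\ge\|\cG X\|^2,
\end{equation}
and $\cG$ is symmetric and positive semi-definite.

\begin{lemma}\label{lem:grad}
The functions $\Phi$, $D_0$ and $D_1$ are smooth on $\V$ up to the boundary. Together with their derivatives in $V$ and with $\Sigma$, they are continuous in $(F,V)\in\cF\times\V$. Moreover,
\[
 D_0=\cG\,\nabla\Phi,\qquad\nabla^2\Phi_j(0)=M_F(a_j,b_j),
\]
and the derivatives of $\Phi_j$ up to order three are bounded by a constant that depends only on $\sigma$, $r$ and $P$.
\end{lemma}

\begin{proof}
Let $\chi(y,g)$ be smooth, and bounded together with each of its derivatives. We condition on $(y,z)$ and differentiate the Gaussian expectation with respect to its mean and covariance. In the interior of $\V$, the derivative of $\E_V\chi$ in a direction $X$ is then
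\begin{equation}\label{eq:interp}
 \sum_t\E_V\big[\nabla_{g_t}\chi\cdot Xz_t-\langle\nabla^2_{g_t}\chi,XV^T\rangle\big].
\end{equation}
This formula can be iterated, which only adds polynomial factors in $z$ and $V$. We represent $g$ as $Vz+(I-VV^T)^{1/2}\zeta$ with an independent standard Gaussian matrix $\zeta$. Dominated convergence shows that all resulting expressions, and also $\Sigma$, are continuous on $\cF\times\V$. This proves the regularity of $\Phi$ and $D_1$. Applied to one row, it gives the bounds for $\Phi_j$ and the formula for $\nabla^2\Phi_j(0)$.

Let $T$ be the diagonal matrix with $T_{jj}:=\sum_t\E_V\partial_s\varphi(a_{jt}(y+2),g_{jt}+b_j)$. By \eqref{eq:interp}, $\nabla\Phi=\E_V[\bar\psi z^T]-TV$. Gaussian integration by parts, given $(y,z)$, yields
\[
 \E_V[\bar\psi g^T]=\E_V[\bar\psi z^T]V^T+T(I-VV^T)=\nabla\Phi\,V^T+T .
\]
Hence $D_0=\nabla\Phi+TV-\sym(\nabla\Phi\,V^T)V-TV=\cG\nabla\Phi$, which also gives the regularity of $D_0$.
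\end{proof}

To measure how much of the target is missed by the filters, let $S:=V^TV$. The matrices $V^Tg$ and $z-V^Tg$ are independent, with column covariances $S$ and $I-S$. Thus, with independent standard Gaussian matrices $\zeta,\zeta'$,
\[
 e(F,S):=\E\big|F(S^{1/2}\zeta+(I-S)^{1/2}\zeta')-F(S^{1/2}\zeta)\big|^2=\E_V|F(z)-F(V^Tg)|^2 .
\]
Since A1 implies $|F|\le1$, the function $e$ is continuous and at most $4$. We fix $\delta_1>0$ and define the compact set
\[
 \cB:=\{(F,V)\in\cF\times\V\mid e(F,V^TV)\ge\delta_1\}.
\]
The following lemma states that every equilibrium in $\cB$ has an unstable direction that is excited by the sampling noise.

\begin{lemma}\label{lem:unstable}
There exists $m_0$ such that the following holds for all $m\ge m_0$. If $(F,V)\in\cB$ and $D_0(V)=0$, then the Jacobian $J:=\partial_VD_0(V)$ has a positive eigenvalue with an eigenvector in $\ran\Sigma(V)$.
\end{lemma}

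\begin{proof}
\emph{Step 1: the Jacobian.} Let $\Gamma:=\nabla\Phi(V)$ and $L:=\sym(\Gamma V^T)$. By \eqref{eq:G}, $\cG\Gamma=0$ implies $\hat\Gamma=0$, that is, $\Gamma\sU=L\sW$. Multiplying by $\sW^T$ and by $\sU^T$, we obtain
\begin{equation}\label{eq:crit}
 L=\Gamma V^T,\qquad\Gamma=LV,\qquad\Gamma(I-S)=0 .
\end{equation}
Differentiation of $D_0=\nabla\Phi-\sym(\nabla\Phi\,V^T)V$ gives
\[
 JZ=\cG(\nabla^2\Phi\,Z)-\sym(\Gamma Z^T)V-LZ .
\]
For $Z=\cG Y=\hat Y\sU^T$, we have $\Gamma Z^T=L\sW\hat Y^T=-L\hat Y\sW^T$. Consequently,
\begin{equation}\label{eq:hess}
\begin{aligned}
 \langle X,J\cG Y\rangle
 &=\nabla^2\Phi[\cG X,\cG Y]+\langle\sym(XV^T),L\hat Y\sW^T\rangle-\langle X,L\hat Y\sU^T\rangle\\
 &=\nabla^2\Phi[\cG X,\cG Y]-\langle\hat X,L\hat Y\rangle .
\end{aligned}
\end{equation}
This expression is symmetric in $X$ and $Y$, so $J\cG=\cG J^T$. Thus $J$ maps $\ran\cG$ into itself, and it is self-adjoint there for the inner product $(\cG X,\cG Y):=\langle X,\cG Y\rangle$. It therefore suffices to find $X$ with $\langle X,J\cG X\rangle>0$, and to show that $\ran\cG\subset\ran\Sigma(V)$.

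\emph{Step 2: a test direction.} Let $u\in\ran(I-S)$ with $\|u\|\le1$, and let $j\le m$. Put $u':=(I-S/2)^{-1}u$, $\omega:=Vu'$ and $X:=e_ju'^T$. Then $u'\in\ran(I-S)$ and $\|\omega\|\le\|u'\|\le2$. By \eqref{eq:crit}, $L\omega=\Gamma u'=0$. Further,
\[
 \hat X=e_j\big(u'^T\sU-\tfrac12\omega^T\sW\big)-\tfrac12\omega e_j^T\sW,\qquad
 \cG X=e_ju^T-\tfrac12\omega v_j^T .
\]
It follows that $|\langle\hat X,L\hat X\rangle|\le9|L_{jj}|=9|\nabla\Phi_j(v_j)\cdot v_j|$. The Hessian of $\Phi$ is block diagonal with blocks $\nabla^2\Phi_i(v_i)$. Hence \eqref{eq:hess} and Lemma \ref{lem:grad} give
\begin{equation}\label{eq:test}
 \langle X,J\cG X\rangle\ge u^TM_F(a_j,b_j)u-C_1\|v_j\|,
\end{equation}
with a constant $C_1>0$ that does not depend on $m$.

\emph{Step 3: the choice of $m_0$.} The set of pairs $(F,S)$ with $F\in\cF$, $0\preceq S\preceq I$ and $e(F,S)\ge\delta_1$ is compact and does not depend on $m$. For such a pair, $F$ cannot be constant along all directions $ue_t^T$ with $u\in\ran(I-S)$, since then $e(F,S)=0$. By Lemma \ref{lem:curv}, there are a unit vector $u_0$ and a point $(a,\beta)$ such that
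\[
 u_0^T(I-S)M_F(a,\beta)(I-S)u_0>0 .
\]
The left-hand side is continuous in $(F,S,a,\beta)$. By compactness, we find $c_1>0$ and finitely many non-empty open sets $O_i\subset(0,a_*)^P\times\R$ with the following property. For every pair $(F,S)$ as above, there are an index $i$ and $u\in\ran(I-S)$, $\|u\|\le1$, such that $u^TM_Fu\ge c_1$ on $O_i$.

By A3, we can choose $m_0$ so that, for each $i$, more than $r(C_1/c_1)^2$ indices $j\le m_0$ satisfy $(a_j,b_j)\in O_i$. Since $\sum_j\|v_j\|^2\le r$, one of these indices has $\|v_j\|<c_1/C_1$. For this index, the right-hand side of \eqref{eq:test} is positive.

\emph{Step 4: the noise.} Let $X\in\ker\Sigma(V)$. We realize $z=\sU x$ and $g=\sW x$ with a standard Gaussian $x\in\R^{(r+m)\times P}$. Then
\[
 0=\langle X,\Xi\rangle=\langle\bar\psi,\hat Xx\rangle\qquad\text{almost surely}.
\]
For almost every value of $\xi$, this identity holds for all $x$ by continuity; we fix such a value. Let $\mathsf w_i$ and $\hat X_i$ denote the rows of $\sW$ and $\hat X$. Fix $j$, and choose $x_0\perp\mathsf w_j$ with $\mathsf w_i\cdot x_0\ne0$ for all $i\ne j$. For $x=\tau x_0e_1^T$ and $\tau>0$, the identity reads $\sum_i\bar\psi_{i1}\,\hat X_i\cdot x_0=0$.

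As $\tau\to\infty$, we have $\bar\psi_{i1}\to0$ for $i\ne j$. In contrast, $\bar\psi_{j1}$ is bounded away from zero, because $g_{j1}=0$, $y+2\ge1$, $a_{j1}>0$ and $\sigma'>0$. Hence $\hat X_j\cdot x_0=0$. The admissible vectors $x_0$ are dense in $\mathsf w_j^\perp$, and $\hat X_j\cdot\mathsf w_j=0$ by skew-symmetry. Thus $\hat X=0$ and $\cG X=0$. We have shown $\ker\Sigma(V)\subset\ker\cG$, which is equivalent to $\ran\cG\subset\ran\Sigma(V)$.
\end{proof}

The iterates therefore cannot rest in $\cB$. To quantify this, we compare two runs from the same point and use a Lyapunov function. Both devices are standard in the study of saddle points; see \cite{Jin,Pemantle}.

\begin{lemma}\label{lem:escape}
Let $m\ge m_0$ and $\alpha=\log^{-3}d$. There exist $\rho,p_0,C_0>0$ such that, for all sufficiently large $d$ and $\ell:=\lceil C_0\eta^{-1}\log d\rceil$,
\[
 (F,V_0)\in\cB\quad\Longrightarrow\quad\PP\Big(\max_{k\le\ell}\|V_k-V_0\|\ge\rho\Big)\ge p_0 .
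\]
\end{lemma}

\begin{proof}
By compactness, it suffices to prove the claim for $(F,V_0)$ near a fixed point $(\bar F,\bar V)\in\cB$, with constants depending on this point. Let $\bar D$, $J$, $\bar\Sigma$ and $\bar\Xi$ denote $D_0$, $\partial_VD_0$, $\Sigma$ and $\Xi$ at $(\bar F,\bar V)$, and put $D:=D_0+\alpha D_1$.

Let $\kappa\in(0,1)$ be a small number that is fixed below. By Lemmas \ref{lem:step} and \ref{lem:grad}, there is $\rho>0$ such that
\[
 \|D(V)-\bar D\|+\|\partial_VD(V)-J\|+\big\|\eta^{-2}\E[(V^+-V)\otimes(V^+-V)]-\bar\Sigma\big\|\le\kappa
\]
for $F$ near $\bar F$, large $d$, and $V$ in the convex set $\Omega:=\{V\in\V\mid\|V-\bar V\|\le2\rho\}$. For $\|V_0-\bar V\|<\rho$, it is enough to show that the iterates leave $\Omega$ within $\ell$ steps with probability at least $p_0$.

If $\bar D\ne0$ and $\kappa$ is small, the bounded process $\langle\bar D,V_k\rangle$ has drift at least $\eta\|\bar D\|^2/2$ in $\Omega$. The expected exit time is then at most $C/\eta$, and Markov's inequality gives the claim.

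Now let $\bar D=0$. Choose $\gamma>0$ smaller than all positive real parts of eigenvalues of $J$. We decompose $X=X_++X_-$ according to the unstable and stable subspaces of $J-\gamma$, and define the quadratic form
\[
 Q(X):=K\int_0^\infty\|e^{-t(J-\gamma)}X_+\|^2\,dt-\int_0^\infty\|e^{t(J-\gamma)}X_-\|^2\,dt,\qquad K\ge1 .
\]
Its bilinear form satisfies
\begin{equation}\label{eq:Q}
 2Q(X,JX)=2\gamma Q(X)+K\|X_+\|^2+\|X_-\|^2\ge2\gamma Q(X)+\tfrac12\|X\|^2 .
\end{equation}
By Lemma \ref{lem:unstable}, $\bar\Xi_+$ does not vanish almost surely. Hence we can fix $K$ so that $\E Q(\bar\Xi)\ge1$. The form $Q$ does not depend on $\kappa$.

Let $V_k$ and $V_k'$ be two independent runs from the same filters, and put
\[
 X_k:=\eta^{-1/2}(V_k-V_k'),\qquad Z_k:=Q(X_k),\qquad s_0:=1/(2\gamma).
\]
Let $\tau$ be the first time at which one of the runs is outside $\Omega$ or $Z_k\le-s_0$. For $k<\tau$, we write $\Delta$ for the increment from $k$ to $k+1$, and $\E_k$ for the conditional expectation given the past. By Lemma \ref{lem:step} and the mean value theorem, and since $1/(d\sqrt\eta)\to0$,
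\[
 \|\E_k\Delta X-\eta JX_k\|\le\kappa\eta(1+\|X_k\|),\qquad
 \E_kQ(\Delta X)\ge\eta(2-C\kappa),\qquad\E_k\|\Delta X\|^4\le C\eta^2 .
\]
In the second estimate, we used that the increments of the two runs are conditionally independent and have means of size $O(\kappa\eta)$. Now $\Delta Z=2Q(X_k,\Delta X)+Q(\Delta X)$ and $2\gamma Z_k\ge-1$. Therefore, if $\kappa$ is small enough, \eqref{eq:Q} gives
\[
 \E_k\Delta Z\ge\frac\eta4(1+\|X_k\|^2),\qquad\E_k(\Delta Z)^2\le C_2\,\eta\,(1+\|X_k\|^2).
\]

Let $Y_k:=8C_2+\max(Z_k+s_0,0)$. For $k<\tau$, we have $\Delta Y\ge\Delta Z$ and $|\Delta Y|\le|\Delta Z|$. Thus
\begin{equation}\label{eq:super}
 \E_k\Big[\frac1{Y_k}-\frac1{Y_{k+1}}\Big]
 =\frac1{Y_k^2}\,\E_k\Big[\Delta Y-\frac{(\Delta Y)^2}{Y_{k+1}}\Big]
 \ge\frac{\eta\,(1+\|X_k\|^2)}{8Y_k^2}.
\end{equation}
Since $\log(Y_{k+1}/Y_k)\ge1-Y_k/Y_{k+1}$ and $Y_k\le C(1+\|X_k\|^2)$, it follows that $\E_k\Delta\log Y\ge c\eta$. We always have $8C_2\le Y_k\le C/\eta$, so $\E\tau\le C\eta^{-1}\log d$.

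By \eqref{eq:super}, $1/Y_{k\wedge\tau}$ is a bounded supermartingale. As $Z_0=0$, optional stopping gives
\[
 \PP(Z_\tau\le-s_0)\le\frac{8C_2}{8C_2+s_0}=:1-4p_0 .
\]
For $C_0$ large enough, $\PP(\tau>\ell)\le2p_0$. Hence, with probability at least $2p_0$, one of the runs leaves $\Omega$ within $\ell$ steps. The runs have the same law, so each does so with probability at least $p_0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let the data follow \eqref{eq:data}, let A1--A3 hold, and let $\delta>0$. There exists $m_0$, and for each $m\ge m_0$ there exists $n_0$, such that the following holds for each $n\ge n_0$ and all sufficiently large $d$. For every $F\in\cF$, $U\in\St_r$ and $W^{(0)}\in\St_m$, Algorithm \ref{alg} uses at most $d\log^6d+d$ samples and returns parameters with
\[
 \E\,\cE(W,\theta)\le\delta .
\]
The numbers $m_0$ and $n_0$ do not depend on $d$. They and the threshold for $d$ are uniform in $F\in\cF$, $U$ and $W^{(0)}$.
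\end{theorem}

\begin{proof}
Let $\delta_1:=\delta/7$, and take $m_0$ from Lemma \ref{lem:unstable}. For the analysis, we continue the first stage beyond $k_*$.

By \eqref{eq:mean}, \eqref{eq:G} and Lemma \ref{lem:grad}, and since $\eta\le1/d\le\alpha$ for large $d$,
\[
 \E_k[\Phi(V_{k+1})-\Phi(V_k)]\ge\eta\big(\|D_0(V_k)\|^2-C\alpha\big).
\]
The function $\Phi$ is bounded, and $\ell\le N$ for large $d$. Therefore
\begin{equation}\label{eq:budget}
 \eta\sum_{k<N+\ell}\E\|D_0(V_k)\|^2\le C(1+\alpha\eta N).
\end{equation}
We split the increments of $V$ into their conditional means and martingale differences. The inequalities of Cauchy--Schwarz and Doob give
\[
 \E_k\max_{i\le\ell}\|V_{k+i}-V_k\|^2\le3\eta^2\ell\sum_{i<\ell}\E_k\|D_0(V_{k+i})\|^2+C(\alpha\eta\ell)^2+C\eta^2\ell .
\]
Since $\eta\ell=O(\log d)$, the last two terms tend to zero. If $(F,V_k)\in\cB$, the left-hand side is at least $p_0\rho^2$, by Lemma \ref{lem:escape} and the Markov property of $W^{(k)}$. Hence
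\[
 \PP\big((F,V_k)\in\cB\big)\le C\,\eta\log d\,\sum_{i<\ell}\E\|D_0(V_{k+i})\|^2 .
\]
Averaging over $k<N$, and using \eqref{eq:budget} and $\eta N\ge\log^3d$, we obtain
\[
 \PP\big((F,V_{k_*})\in\cB\big)\le\frac{C\ell\log d}N(1+\alpha\eta N)
 \le C\log^2d\,\Big(\frac1{\eta N}+\alpha\Big)\le\frac C{\log d}.
\]
With $V:=V_{k_*}$, this implies
\begin{equation}\label{eq:stage1}
 \E\,e(F,V^TV)\le\delta_1+C/\log d .
\end{equation}

We turn to the second stage. For every $W\in\St_m$, the matrix $g=Wx$ is standard Gaussian, and $g\mapsto h=\sigma(g+b)$ is injective. By R1, A3 and the continuity of $\sigma$, the functions $g\mapsto\phi_i(h)$, $i\ge1$, span a dense subspace of Gaussian $L^2$. The functions $g\mapsto F(V^Tg)+2$ with $(F,V)\in\cF\times\V$ form a compact subset of this space. Approximating a finite net, we find $n_0$ and $\Theta$ such that, for $n\ge n_0$, each pair $(F,V)$ admits $\theta^*\in\R^n$ with
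\[
 \|\theta^*\|\le\Theta,\qquad\E\,|\theta^*\cdot\phi(h)-2-F(V^Tg)|^2\le\delta_1 .
\]
By \eqref{eq:net}, it follows that
\begin{equation}\label{eq:approx}
 \cE(W,\theta^*)\le3\big(e(F,V^TV)+\delta_1+C/d^2\big).
\end{equation}

We now condition on $W$ and omit it from the notation. The function $\cE$ is convex in $\theta$, and the vector $(y-\cN(x))\phi(h)$ has mean $-\frac12\nabla\cE$ and second moment at most $C(\cE+1)$, where $C$ depends on $n$. Thus
\[
 \E_k\|\theta^{(k+1)}-\theta^*\|^2\le\|\theta^{(k)}-\theta^*\|^2
 -\frac{\cE(\theta^{(k)})-\cE(\theta^*)}{\sqrt d}+\frac Cd\big(\cE(\theta^{(k)})+1\big).
\]
Summing over $k<d$ and using convexity once more, we obtain
\[
 (1-Cd^{-1/2})\,\E[\cE(\theta)\mid W]\le\cE(\theta^*)+(\Theta^2+C)\,d^{-1/2}.
\]
Together with \eqref{eq:stage1} and \eqref{eq:approx}, this gives $\E\,\cE(W,\theta)\le6\delta_1+C/\log d\le\delta$ for large $d$.
\end{proof}

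\section{Comparison with backpropagation}\label{sec:lower}

We now change only the splitting of the network, so that \eqref{eq:bp} replaces \eqref{eq:psi}. The resulting lower bound is of the type known from \cite{BGJ,BS}; we prove it for the present scheme so that the two splittings are compared under the same conditions.

Let $P=1$, $r=2$ and $\xi=0$. For an even integer $\nu\ge4$, we use a clipped version of the construction in \cite{DKKZ}:
\[
 F_\nu(z):=\clip\Big(\sum_{j=0}^{\nu-1}(-1)^j\,\Big|z_1\cos\frac{j\pi}\nu+z_2\sin\frac{j\pi}\nu\Big|\Big),
 \qquad z=(z_1,z_2)\in\R^2 .
\]
This is a non-zero ReLU network with $2\nu+2$ neurons, and Theorem \ref{thm:main} applies to $\cF=\{F_\nu\}$. A rotation by $\pi/\nu$ changes the sign of $F_\nu$. Its angular frequencies are therefore odd multiples of $\nu$, and it is orthogonal to all polynomials of degree less than $\nu$.

\begin{theorem}\label{thm:lower}
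Let A2 and A3 hold, let $F=F_\nu$, and fix any $m$. Run the first stage of Algorithm \ref{alg} with the backpropagation step \eqref{eq:bp}, with any $\alpha=\alpha(d)\in(0,1]$, and with $W^{(0)}$ uniformly distributed on $\St_m$. For large $d$, with probability at least $1-C/d^2$, all iterates with $k\le d^{\nu-2}$ satisfy
\[
 \inf_f\ \E_x\big|F_\nu(Ux)-f(W^{(k)}x)\big|^2\ge(1-d^{1-\nu})\,\E|F_\nu(z)|^2 ,
\]
where the infimum is taken over all measurable $f:\R^m\to\R$. The constant $C$ does not depend on $\alpha$.
\end{theorem}

\begin{proof}
We have $\psi=(y-\cN)\chi(g)$ with $\chi_j(g):=a_j\sigma'(g_j+b_j)$, where $\cN$ is a function of $g$ and $y-\cN\ge\frac12$. By \eqref{eq:path},
\begin{equation}\label{eq:norm}
 \|V^+\|^2-\|V\|^2=\frac\eta\eps\Big(2\psi^TV(z-V^Tg)-\alpha G\|V^T\psi\|^2\Big)+O(\eta^2\Lambda^2).
\end{equation}
The vector $z-V^Tg$ is centred and independent of $g$. The functions $z_iF_\nu$ are orthogonal to all polynomials of degree less than $\nu-1$. Applying R2 to them and to $F_\nu$, we obtain
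\[
 \big|\E[\psi^TV(z-V^Tg)]\big|=\big|\E[F_\nu(z)\chi(g)^TV(z-V^Tg)]\big|\le C\|V\|^\nu .
\]
Outside an event whose probability is exponentially small in $d$, we have $\eps=1$ and $G\ge\frac12$. The factor $1/\eps$ thus changes the preceding expectation by $O(d^{-\nu/2})$. Moreover, the variables $\chi_j(g)$ are independent and non-constant, and their laws do not depend on $d$ or $W$. Hence $\E[\chi\chi^T]\succeq cI$, and $\E[\eps^{-1}G\|V^T\psi\|^2]\ge c\|V\|^2$ for large $d$.

Put $X:=1+d\|V\|^2$ and $\mu:=\alpha\eta=d\eta^2\le1$. These estimates, \eqref{eq:norm} and $\|V^+-V\|\le C\eta\Lambda$ give
\[
 \E[X^+-X]\le C\sqrt\mu\,d^{(1-\nu)/2}X^{\nu/2}+\mu(C-cX),\qquad|X^+-X|\le C\sqrt{\mu X}\,\Lambda^2 .
\]
As long as $X\le d^{1/\nu}$, Young's inequality yields
\[
 C\sqrt\mu\,d^{(1-\nu)/2}X^{\nu/2-1}\le\frac c2\mu+C'd^{1-\nu}X^{\nu-2}\le\frac c2\mu+C'd^{2-\nu}.
\]
With $l:=\nu^2$, the binomial formula then gives
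\begin{align*}
 \E(X^+)^l&\le X^l+lX^{l-1}\E[X^+-X]+C\mu X^{l-1}\\
 &\le(1+Cd^{2-\nu})X^l+\mu\Big(CX^{l-1}-\frac c2X^l\Big)\le(1+Cd^{2-\nu})X^l+C .
\end{align*}
For uniformly distributed $W^{(0)}$, we have $\E X_0^l\le C$. Let $\tau$ be the first index with $X_k>d^{1/\nu}$, and let $k_1:=d^{\nu-2}$. Iterating the last inequality, we obtain $\E X_{k_1\wedge\tau}^l\le Cd^{\nu-2}$. By Markov's inequality,
\[
 \PP(\tau\le k_1)\le Cd^{\nu-2}\,d^{-l/\nu}=C/d^2 .
\]
On the complementary event, $\|V_k\|^{2\nu}\le d^{1-\nu}$ for all $k\le k_1$. The best predictor based on $g=W^{(k)}x$ is $\E[F_\nu(z)\mid g]$, so R2 gives the claim.
\end{proof}

Thus, after $d^{\nu-2}$ backpropagation steps, no choice of the subsequent layers performs noticeably better than the zero function. With the nonlinear HP function and sufficient widths, $O(d\log^6d)$ steps give an arbitrarily small error on the same target.

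\section*{Conclusion}

A relaxed SQH scheme with orthonormal filters was shown to learn every ReLU and max-pooling network of fixed size, with Gaussian inputs and bounded labels, from $O(d\log^6d)$ samples. For the control-affine splitting of the same network, no polynomial bound with an exponent independent of the target holds. The position of the activation in the HP function, which has no effect on the network or the loss, can therefore decide the sample complexity of training. The proof used that the conditional second moments of a Gaussian vector, given a piecewise affine function of it, reveal all relevant directions.

The required widths and the threshold for $d$ were obtained by compactness, so their dependence on the accuracy and on the size of the target is not quantified. The analysis concerns one sample per step, a prescribed augmentation parameter and training in two stages; it does not include the line search or the $L^0$ regularizer of \cite{HB}. The lower bound applies to the backpropagation step for the squared loss within this scheme, and makes no claim about gradient methods that reuse samples or transform the labels.

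\begin{thebibliography}{99}
\small
\bibitem{Arnaboldi} L. Arnaboldi, Y. Dandi, F. Krzakala, L. Pesce, and L. Stephan, \emph{Repetita iuvant: Data repetition allows SGD to learn high-dimensional multi-index functions}, arXiv:2405.15459, 2024.
\bibitem{BS} D. Barzilai and O. Shamir, \emph{Limitations of SGD for multi-index models beyond statistical queries}, arXiv:2602.05704, 2026.
\bibitem{BGP} G. Ben Arous, C. Gerbelot, and V. Piccolo, \emph{Stochastic gradient descent in high dimensions for multi-spiked tensor PCA}, preprint, 2024.
\bibitem{BGJ} G. Ben Arous, R. Gheissari, and A. Jagannath, \emph{Online stochastic gradient descent on non-convex losses from high-dimensional inference}, J. Mach. Learn. Res., 22 (2021).
\bibitem{BB} T. Breitenbach and A. Borz\`i, \emph{A sequential quadratic Hamiltonian method for solving parabolic optimal control problems with discontinuous cost functionals}, J. Dyn. Control Syst., 25 (2019).
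\bibitem{CKM} S. Chen, A. R. Klivans, and R. Meka, \emph{Learning deep ReLU networks is fixed-parameter tractable}, in Proc. FOCS, 2021.
\bibitem{CL} F. L. Chernousko and A. A. Lyubushin, \emph{Method of successive approximations for solution of optimal control problems}, Optimal Control Appl. Methods, 3 (1982).
\bibitem{CW} R. D. Cook and S. Weisberg, \emph{Discussion of ``Sliced inverse regression for dimension reduction''}, J. Amer. Statist. Assoc., 86 (1991).
\bibitem{DLB} A. Damian, J. D. Lee, and J. Bruna, \emph{The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models}, arXiv:2506.05500, 2025.
\bibitem{Dandi} Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborov\'a, and F. Krzakala, \emph{The benefits of reusing batches for gradient descent in two-layer networks: Breaking the curse of information and leap exponents}, in Proc. ICML, 2024.
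\bibitem{DDMS} M. Deneufch\^atel, G. H. E. Duchamp, V. Hoang Ngoc Minh, and A. I. Solomon, \emph{Independence of hyperlogarithms over function fields via algebraic combinatorics}, in Algebraic Informatics, Springer, 2011.
\bibitem{DKKZ} I. Diakonikolas, D. M. Kane, V. Kontonis, and N. Zarifis, \emph{Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks}, in Proc. COLT, 2020.
\bibitem{FI} F. Fagan and G. Iyengar, \emph{Robust implicit backpropagation}, preprint, 2018.
\bibitem{HB22} S. Hofmann and A. Borz\`i, \emph{A sequential quadratic Hamiltonian algorithm for training explicit RK neural networks}, J. Comput. Appl. Math., 405 (2022).
\bibitem{HB} S. Hofmann and A. Borz\`i, \emph{The Pontryagin maximum principle for training convolutional neural networks}, arXiv:2504.11647, 2025.
\bibitem{Hornik} K. Hornik, \emph{Approximation capabilities of multilayer feedforward networks}, Neural Networks, 4 (1991), pp. 251--257.
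\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{Jin} C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan, \emph{On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points}, J. ACM, 68 (2021).
\bibitem{JMS} N. Joshi, T. Misiakiewicz, and N. Srebro, \emph{On the complexity of learning sparse functions with statistical and gradient queries}, in Proc. NeurIPS, 2024.
\bibitem{KC} I. A. Krylov and F. L. Chernous'ko, \emph{On a method of successive approximations for the solution of problems of optimal control}, USSR Comput. Math. Math. Phys., 2 (1963).
\bibitem{LOSW} J. D. Lee, K. Oko, T. Suzuki, and D. Wu, \emph{Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit}, in Proc. NeurIPS, 2024.
\bibitem{LCTE} Q. Li, L. Chen, C. Tai, and W. E, \emph{Maximum principle based algorithms for deep learning}, J. Mach. Learn. Res., 18 (2018).
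\bibitem{LH} Q. Li and S. Hao, \emph{An optimal control approach to deep learning and applications to discrete-weight neural networks}, in Proc. ICML, 2018.
\bibitem{MW} A. Montanari and Z. Wang, \emph{Phase transitions for feature learning in neural networks}, preprint, 2026.
\bibitem{Pemantle} R. Pemantle, \emph{Nonconvergence to unstable points in urn models and stochastic approximations}, Ann. Probab., 18 (1990).
\bibitem{SS} Y. Sakawa and Y. Shindo, \emph{On global convergence of an algorithm for optimal control}, IEEE Trans. Automat. Control, 25 (1980).
\bibitem{TME} K. C. Tsiolis, A. Mousavi-Hosseini, and M. A. Erdogdu, \emph{From information to generative exponent: Learning rate induces phase transitions in SGD}, arXiv:2510.21020, 2025.
\bibitem{ZWFL} B. Zhang, Z. Wang, H. Fu, and J. D. Lee, \emph{Neural networks learn generic multi-index models near information-theoretic limit}, arXiv:2511.15120, 2025.
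\end{thebibliography}

\end{document}
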